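# On the Worst-Case Cost of Exact Inference with Correlated and Possibly Invalid Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive Lasso of Windmeijer, Farbmacher, Davies and Davey Smith (2017) yields a test for a causal effect whose null rejection probability converges to the nominal level at each fixed parameter value, however the instruments are correlated. We ask what it costs any test to have this property uniformly in the instruments' direct effects. Errors are normal, and up to $m$ of $L$ instruments may be invalid, with $2\le m<L/2$. Let $K=\binom Lm$. We construct full rank but nearly collinear designs in which every such test has almost no power until the effect is about $\sqrt{2K}$ oracle standard errors from the null. Under the majority rule, the required sample size is thus exponential in $L$. For large $L$ the bound is sharp, including the constant. One randomised test has exact asymptotic level in every design and, when all instruments are in fact valid, has power near one beyond $\sqrt{(2+\eta)K}$ standard errors of the least precise oracle, for any fixed $\eta>0$. For well-conditioned instruments that each carry a small share of the first stage, $K$ is replaced by $m$ when $m$ is large. Conservative tests are not subject to these bounds.

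**Key Words:** instrumental variables, invalid instruments, lower bounds, oracle property, similar tests

## 1 Introduction

An instrumental variables analysis often starts from $L$ candidate instruments, some of which may affect the outcome directly. Kang et al. (2016) showed that the causal effect $\beta$ remains identified when most candidates are valid, and proposed a Lasso estimator. Windmeijer, Farbmacher, Davies and Davey Smith (2017), henceforth WFDD, showed that correlation between the instruments can defeat Lasso selection. Their adaptive Lasso, started from a median estimator, removes this difficulty. For every full rank correlation matrix, it has the limiting distribution of the oracle two-stage least squares (2SLS) estimator.

This is a statement about fixed parameter values. WFDD assess it by asking whether their Wald test rejects a true null as often as the oracle test does. It does not when some direct effects are small (their Section 7.2). It also needs more data when the instruments are correlated, even with their two measures of information held constant (their Appendix A.2). Could another procedure reproduce the oracle's null rejection probability for all direct effects, at a cost unaffected by correlation? We show that it could not, and we determine the worst-case cost.

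Later selection methods, such as those of Guo et al. (2018) and Lin et al. (2024), also need the direct effects to be separated from zero. Leeb and Pötscher (2008) explain why sparse oracle estimators behave non-uniformly, and Guo (2023) documents the resulting undercoverage with invalid instruments. Kang et al. (2022), Guo (2023) and Mei et al. (2026) give inference that is robust to small direct effects, but allow the rejection probability to fall below the nominal level.

A test whose null rejection probability always equals the nominal level is called *similar*. The closest earlier work on such tests concerns the hypothesis that only a few of several independent normal means are non-zero. Miles and Chambaz (2021) construct a similar test for two means, and Liang et al. (2024) construct nearly similar tests for more. Andrews (2012) shows that tests of moment inequalities that are similar on the boundary exist, but have poor power. To our knowledge, the cost of similarity has not been determined for correlated statistics or for a general union of subspaces.

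Our lower bound rests on a geometric observation. With up to $m$ invalid instruments, the null hypothesis is a union of $K=\binom Lm$ subspaces of dimension $m$. When the instruments are close to having $m+1$ common factors, these subspaces behave like $K$ distinct hyperplanes. A power function that is constant on all of them is flat to order $K$. Our upper bound shows that nothing worse can happen.

Several ingredients are borrowed. Differentiating Gaussian expectations to obtain impossibility results follows Hirano and Porter (2012). Building similar tests from transforms divisible by a given polynomial goes back to Wijsman (1958) and Linnik (1968), and McCormack (2025) links polynomial degree to the sample size needed for unbiased multinomial tests. The radius $\sqrt{2k}$ is familiar from polynomials of degree $k$ with Gaussian weight, see Mhaskar and Saff (1984).

Section 2 sets out the model. Section 3 gives the lower bound and Section 4 the matching test. Section 5 treats well-conditioned instruments, and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_0$ counts non-zero entries, and $\iota$ is a vector of ones. A test is a measurable function with values in $[0,1]$, and the level $a\in(0,1/2]$ is fixed.

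## 2 Model and Similar Tests

We observe a random sample of size $n$ from

$$Y_i=D_i\beta+Z_i'\alpha+\varepsilon_i,\qquad D_i=Z_i'\gamma+v_i, \tag{1}$$

stacked as $y$, $d$ and $Z$. Instrument $j$ is invalid if $\alpha_j\ne0$.

**Assumption 1** *$Q=E[Z_iZ_i']$ is non-singular, and $\gamma_j\neq0$ for all $j$.*

**Assumption 2** *$(\varepsilon_i,v_i)$ is independent of $Z_i$ and distributed as $N(0,\Omega)$, with $\Omega$ non-singular and $\Omega_{11}=\sigma^2$.*

**Assumption 3** *$\|\alpha\|_0\le m$, where $m$ is known and $2\le m<L/2$.*

The majority rule corresponds to $m=\lceil L/2\rceil-1$. As in WFDD, $L$ is fixed while $n\to\infty$. Statements about large $L$ or $m$ refer to the resulting limits. Our lower bounds also apply to any model containing this normal one.

The 2SLS estimator that treats the instruments in $A$ as invalid has asymptotic variance

$$\sigma_A^2=\sigma^2\Big/\min_{c:\ \operatorname{supp}c\subseteq A}(\gamma-c)'Q(\gamma-c).$$

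Write $\sigma_0$ for $\sigma_\emptyset$ and $\bar\sigma=\max_{|A|=m}\sigma_A$.

**Definition 1** *A sequence of tests $\phi_n$ of $H_0:\beta=\beta_0$ is asymptotically similar in a design $(Q,\gamma,\Omega)$ if $E\phi_n\to a$ along every null sequence with $\|\alpha_n\|_0\le m$, $\gamma_n\to\gamma$ and $\Omega_n\to\Omega$, the law of $Z_i$ being fixed.*

A Wald test has this property if its $\chi^2_1$ limit holds along all such sequences. We evaluate power mainly at the alternatives

$$\beta_n=\beta_0+h\sigma_0/\sqrt n,\qquad\alpha=0. \tag{2}$$

Here all instruments are valid, and the oracle Wald statistic has noncentrality $h^2$.

The corresponding *Gaussian problem* has one observation $X\sim N(\mu,I_L)$, with $\mu=Q^{1/2}\theta/\sigma$. Write $\pi_\phi(\mu)=E_\mu\phi(X)$. A test is *similar* if $\pi_\phi(\mu)=a$ whenever $\|\theta\|_0\le m$. Equivalently, $\pi_\phi=a$ on each of the $K$ subspaces spanned by $m$ columns of $Q^{1/2}$.

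**Lemma 1** *If $\phi_n$ is asymptotically similar, every limit point of its power along (2) equals $\pi_\phi\big(hQ^{1/2}\gamma/\|Q^{1/2}\gamma\|\big)$ for some similar test $\phi$ in the Gaussian problem. This remains true if $\beta_0$ depends on $n$.*

**Proof.** See Appendix A.1. ■

## 3 A Lower Bound with Correlated Instruments

In any dimension, the formula $\pi_\phi(\mu)=E_0[\phi(X)\exp(\mu'X-\mu'\mu/2)]$ extends the power function to an entire function of complex $\mu$. Flatness at the origin then limits power far from it.

**Lemma 2** *Suppose the Taylor series of $\pi_\phi-a$ at zero has no terms of degree below $k$. For real $\mu$ with $\|\mu\|=h\le\sqrt{2k}$,*

$$|\pi_\phi(\mu)-a|\le(1-a)\exp\{-(\sqrt{2k}-h)^2/2\}.$$

**Proof.** Assume $h>0$. As $|\phi-a|\le1-a$, the formula above gives $|\pi_\phi(z\mu)-a|\le(1-a)e^{h^2(\operatorname{Im}z)^2/2}$ for complex $z$. Hence

$$f(z)=\{\pi_\phi(z\mu)-a\}e^{h^2(z^2-1)/4}\quad\text{satisfies}\quad|f(z)|\le(1-a)e^{h^2(|z|^2-1)/4}.$$

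The function $f(z)/z^k$ is entire. Put $r=h/\sqrt{2k}\le1$. The maximum principle on $|z|\le1/r$ gives

$$|f(1)|\le(1-a)r^ke^{k(1-r^2)/2}\le(1-a)e^{-k(1-r)^2},$$

where we used $\log r\le-(1-r)-(1-r)^2/2$. ■

**Theorem 1** *Let $2\le m<L/2$ and $\delta>0$. There is a non-singular $Q$ such that the following hold with $\gamma=\iota$ and any $\Omega$.*

1. *The standardised strengths $\gamma_jQ_{jj}^{1/2}$ agree to within a factor $1+\delta$, and $\bar\sigma\le(1+\delta)\sigma_0$.*
2. *For $|h|\le\sqrt{2K}$, every asymptotically similar test satisfies, along (2),*

$$\limsup_{n\to\infty}|E\phi_n-a|\le\delta+(1-a)\exp\{-(\sqrt{2K}-|h|)^2/2\}. \tag{3}$$

**Proof.** *The design.* Choose $u_1,\dots,u_L\in\mathbb R^m$ with sum zero, such that any $m$ of them are linearly independent and any $m+1$ are affinely independent. Each condition says that a determinant is non-zero. None of these determinants vanishes identically on the space $\{\sum_ju_j=0\}$, because $L\ge m+2$ leaves any $m+1$ vectors unrestricted. Such configurations are therefore dense in that space. By perturbing $L$ equally spaced points on a unit circle, we can make all the $\|u_j\|$ as close to one as we wish.

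For $\rho,\tau>0$, let $B$ be the $(m+1)\times L$ matrix with columns $b_j=(\rho,u_j')'$, and set

$$Q=B'B+\tau^2I_L.$$

Then $Q_{jj}=\|u_j\|^2+\rho^2+\tau^2$, and $B\iota=L\rho e_1$, where $e_1$ is the first unit vector.

For $|A|=m$, the span $H_A$ of $\{b_j:j\in A\}$ is a hyperplane in $\mathbb R^{m+1}$. These $K$ hyperplanes are distinct, since any $m+1$ columns of $B$ are linearly independent. A normal to $H_A$ is $(1,-\rho g_A')'$, where $g_A$ solves $g_A'u_j=1$ for $j\in A$. As $\tau\to0$,

$$\sigma_A^2/\sigma_0^2\to1/\operatorname{dist}(e_1,H_A)^2=1+\rho^2\|g_A\|^2.$$

Fix the $u_j$, and then $\rho$, so that part 1 holds for all small $\tau$.

*The bound.* Take $\sigma=1$ without loss of generality. By Lemma 1, it suffices to prove the bound for similar tests in the Gaussian problem when $\tau$ is small. Suppose it fails along a sequence $\tau\to0$, for similar tests $\phi_\tau$ and values $h_\tau\to h$. Define tests on $\mathbb R^{m+1}$ by

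$$\psi_\tau(x)=E\,\phi_\tau\big(Q^{-1/2}(B'x+\tau G)\big),\qquad G\sim N(0,I_L).$$

If $x\sim N(B\theta,I)$ and $G$ had mean $\tau\theta$, the argument of $\phi_\tau$ would be $N(Q^{1/2}\theta,I_L)$. The total variation distance between $N(0,I)$ and $N(\tau\theta,I)$ is at most $\tau\|\theta\|$. Therefore

$$|\pi_{\psi_\tau}(B\theta)-\pi_{\phi_\tau}(Q^{1/2}\theta)|\le\tau\|\theta\|. \tag{4}$$

By weak-* compactness of the set of tests, $\pi_{\psi_\tau}\to\pi_\psi$ along a subsequence, for some test $\psi$. The convergence is locally uniform because power functions are 1-Lipschitz.

By (4), $\pi_\psi-a$ vanishes on every $H_A$, and hence so does each homogeneous term of its Taylor series. A polynomial vanishing on $K$ distinct hyperplanes is divisible by the product of their linear forms. So all terms of degree below $K$ are zero, and Lemma 2 applies to $\psi$ with $k=K$.

The alternatives are $\theta_\tau=h_\tau\iota/(L^2\rho^2+L\tau^2)^{1/2}$. They are bounded and $B\theta_\tau\to he_1$. By (4), the power of $\phi_\tau$ converges to $\pi_\psi(he_1)$, which satisfies (3) without the term $\delta$. This is a contradiction. ■

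**Remark 1** The loss is not due to a lack of information about $\beta$. The test of Kang et al. (2022) that rejects when all $K$ candidate 2SLS tests reject has asymptotic size at most $a$. Along (2), the $t$-statistic for $A$ has limiting mean $h\sigma_0/\sigma_A$ and correlation $\sigma_0/\sigma_A$ with the oracle statistic. By part 1, the power of this conservative test approaches the oracle's as $\delta\to0$.

**Remark 2** For $L=10$, the dimension used in the simulations of WFDD, the majority rule gives $K=210$. There is then a design in which no asymptotically similar test has power above $a+10^{-6}$ against an effect of 15 oracle standard errors. In general, the majority rule makes $K$ of order $2^L/\sqrt L$.

**Corollary 1** *In the design of Theorem 1, let $CS_n$ be a confidence set whose coverage tends to $1-a$ along every sequence with $\|\alpha_n\|_0\le m$ and $(\beta_n,\gamma_n,\Omega_n)\to(\beta,\gamma,\Omega)$. At $\alpha=0$, its Lebesgue measure satisfies*

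$$\liminf_{n\to\infty}\sqrt n\,E|CS_n|/\sigma_0\ge2(1-a-\delta)\sqrt{2K}-\sqrt{2\pi}.$$

**Proof.** As in Pratt (1961), $\sqrt nE|CS_n|/\sigma_0=\int P(\beta-h\sigma_0/\sqrt n\in CS_n)\,dh$. For each $h$, exclusion of this value defines an asymptotically similar test. Apply (3) and Fatou's lemma on $|h|\le\sqrt{2K}$. ■

## 4 A Similar Test for All Correlation Structures

The next result needs no condition on the angles between the null subspaces or on how they intersect.

**Proposition 1** *For all $\eta,\delta>0$ there is $K_0=K_0(a,\eta,\delta)$ with the following property. Let $X\sim N(\mu,I)$ in any finite dimension. Let $V_1,\dots,V_K$, with $K\ge K_0$, be linear subspaces of codimension at most $\sqrt{2K}$. Then there is a test $\phi$ such that*

$$\pi_\phi(\mu)=a\ \text{ on }\textstyle\bigcup_iV_i,\qquad\pi_\phi(\mu)\ge1-\delta\ \text{ whenever }\min_i\operatorname{dist}(\mu,V_i)^2\ge(2+\eta)K.$$

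**Proof.** See Appendix A.2. ■

The construction starts from the desired power function. A product of $K$ Weierstrass factors vanishes on all the subspaces and is close to one near a pilot estimate of $\mu$. After multiplication by a Gaussian factor, it has a bounded unbiased estimator as soon as the squared distance from the pilot to the null is somewhat above $2K$. An extrapolation step then cancels the Gaussian factor.

For any parameter sequence, let $\sigma_n^2=\operatorname{Var}\{\varepsilon_i+(\beta_n-\beta_0)v_i\}$ and

$$\Delta_n^2=\frac n{\sigma_n^2}\min_{\|c\|_0\le m}\big\|Q^{1/2}\{\alpha_n+(\beta_n-\beta_0)\gamma_n-c\}\big\|^2.$$

**Theorem 2** *For all $\eta,\delta>0$ there is $L_0=L_0(a,\eta,\delta)$ such that, for $L\ge L_0$ and $2\le m<L/2$, one randomised test that uses no unknown parameters has the following properties under Assumptions 1–3.*

1. *It is asymptotically similar in every design.*
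2. *Its limiting power is at least $1-\delta$ whenever $\liminf_n\Delta_n^2>(2+\eta)K$. This includes all fixed alternatives, and the alternatives (2) with $h^2\sigma_0^2>(2+\eta)K\bar\sigma^2$.*

**Proof.** Let $\hat\sigma^2$ be the residual variance in the regression of $y-d\beta_0$ on $Z$, and put

$$\hat X=(Z'Z)^{-1/2}Z'(y-d\beta_0)/\hat\sigma.$$

Apply the test of Proposition 1 to $\hat X$, using the $K$ subspaces spanned by $m$ columns of $(Z'Z)^{1/2}$. Their codimension $r=L-m$ is admissible, because $m\ge2$ gives $K\ge\binom{r+2}2\ge r^2/2$. Also $K\ge L$. We ignore the event that $Z'Z$ is singular, whose probability tends to zero.

Given $(Z,\hat\sigma)$, the vector $\hat X$ is normal with covariance $(\sigma_n/\hat\sigma)^2I$ and mean

$$\hat\mu=(Z'Z)^{1/2}\{\alpha_n+(\beta_n-\beta_0)\gamma_n\}/\hat\sigma.$$

Its total variation distance from $N(\hat\mu,I)$ does not depend on $\hat\mu$ and tends to zero in probability. Under the null, $\hat\mu$ lies in one of the subspaces, which proves part 1.

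In general, the squared distance from $\hat\mu$ to the union is $\Delta_n^2(1+o_p(1))$, which proves the power claim. At a fixed alternative, $\alpha+(\beta-\beta_0)\gamma$ has at least $L-m>m$ non-zero entries, so $\Delta_n\to\infty$. Along (2), $\Delta_n^2\to h^2\sigma_0^2/\bar\sigma^2$. ■

Theorems 1 and 2 match. At $\alpha=0$, the value of $n(\beta-\beta_0)^2/\bar\sigma^2$ that an asymptotically similar test needs in the least favourable design is

$$(2+o(1))\binom Lm\qquad\text{as }L\to\infty,$$

for any target power strictly between $a$ and one.

## 5 Well-Conditioned Instruments

A much smaller cost is present in every design. Under a bound on the eigenvalues of $Q$ and on the influence of single instruments, correlation adds nothing to it at first order.

**Theorem 3**

1. *In every design satisfying Assumptions 1–3, for $|h|\le\sqrt{2(m+1)}$, every asymptotically similar test satisfies (3) with $\delta=0$ and $K$ replaced by $m+1$.*
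2. *Consider a sequence of such designs with $m\to\infty$, the eigenvalues of $Q$ bounded away from zero and infinity, and*
$$m\max_j\{\gamma_j^2+(Q\gamma)_j^2\}/\gamma'Q\gamma\to0. \tag{5}$$
*For each $\eta>0$ there are asymptotically similar tests, allowed to depend on $(Q,\gamma,\sigma)$, whose limiting power along (2) at $h=\sqrt{(2+\eta)m}$ tends to one.*

**Proof.** For a similar test, $\pi_\phi-a$ vanishes on every $m$-dimensional coordinate subspace in $\theta$. Its Taylor series therefore contains no monomial involving $m$ or fewer of the $\theta_j$. Part 1 follows from Lemmas 1 and 2. For part 2, see Appendix A.3. ■

**Remark 3** The conditions of part 2 hold for the matrix $Q_{jk}=0.5^{|j-k|}$ in Appendix A.2 of WFDD, provided the $|\gamma_j|$ are bounded away from zero and infinity, $m\to\infty$ and $m/L\to0$.

## 6 Conclusions

The pointwise oracle property of WFDD holds for every correlation structure. Its implication for null rejection probabilities can also be obtained uniformly in the direct effects, but the price then depends heavily on correlation. The required noncentrality is about $2m$ in the designs of Theorem 3, and about $2\binom Lm$ in the worst case.

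Two limitations matter for interpretation. First, the designs of Theorem 1 are extremely close to singular. We have not determined the cost as a function of the condition number of $Q$.

Second, the results concern exact asymptotic similarity. In the Gaussian problem, one can reject when the squared distance from $X$ to the null exceeds the $1-\delta$ quantile of $\chi^2_{L-m}$, and otherwise reject with probability $a-\delta$. This keeps the null rejection probability in $[a-\delta,a]$ and needs a noncentrality of order only $L+\log(1/\delta)$. Our similar tests therefore serve to establish sharpness. In applications, the bounds support accepting some conservativeness.

## A Appendix

### A.1 Proof of Lemma 1

We use the orthogonalisation of Moreira (2003). Let $\theta^*=h\sigma_0\gamma$ and $e_i=\varepsilon_i+h\sigma_0v_i/\sqrt n$. Put $\sigma_n^2=\operatorname{Var}(e_i)$ and $r_n=\operatorname{Cov}(e_i,v_i)/\sigma_n^2$. With $U_i=Y_i-D_i\beta_0$, consider the family of laws

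$$U_i=Z_i'\theta/\sqrt n+e_i,\qquad D_i=Z_i'\{\gamma+r_n(\theta-\theta^*)/\sqrt n\}+v_i,\qquad\theta\in\mathbb R^L.$$

At $\theta=\theta^*$ this is (2). For $\|\theta\|_0\le m$ it is a null sequence covered by Definition 1.

Given $Z$, the variables $D_i-r_nU_i$ are independent of $U$ and have a law free of $\theta$. So $(Z,X_n)$ is sufficient, where $X_n=(Z'Z)^{-1/2}Z'U/\sigma_n$. Given $Z$, $X_n$ is normal with identity covariance, and its mean tends in probability to $Q^{1/2}\theta/\sigma$.

Let $\bar\phi_n(x)$ be the average of $E[\phi_n\mid X_n=x,Z]$ over the marginal law of $Z$. By convergence in total variation,

$$E_\theta\phi_n-\pi_{\bar\phi_n}(Q^{1/2}\theta/\sigma)\to0\quad\text{for each }\theta.$$

Every subsequence of $\bar\phi_n$ has a weak-* convergent subsequence. Its limit is similar and has the stated power at $\theta^*$. The argument uses $\beta_0$ only to form $U$, so $\beta_0$ may depend on $n$. ■

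### A.2 Proof of Proposition 1

We use the following observation here and in A.3. Suppose $\Phi(X)$ has mean zero throughout the null, and $-\zeta\le\Phi\le1+\zeta$ with $0\le\zeta\le a$. Then

$$\phi=a+(1-a)\Phi/(1+\zeta) \tag{6}$$

takes values in $[0,1]$ and is similar.

**Step 1: a pilot estimate.** Choose $t>0$ and $\rho$ with $2(1+t^2)<\rho<2+\eta$. Put

$$\nu^2=1+t^2,\qquad\lambda_0=2\nu^2/\rho<1,\qquad\lambda_1=(1+\lambda_0)/2.$$

Let $G$ and $\tilde G$ be independent standard normal vectors, independent of $X$. As in Rasines and Young (2023), split $X$ into

$$U=X+tG,\qquad C=X-G/t.$$

These are independent, and $U\sim N(\mu,\nu^2I)$.

Let $M_j$ be the orthogonal projection onto $V_j^\perp$, and let $\mathcal E=\{\min_j\|M_jC\|^2\ge\rho K\}$. On $\mathcal E$, define

$$p_j=M_jC/\|M_jC\|^2,\qquad w_j(y)=p_j'(y-C),\qquad H=\nu^2\sum_jp_jp_j'.$$

Then $w_j=-1$ on $V_j$, $\|p_j\|^2\le1/(\rho K)$ and $2\operatorname{tr}H\le\lambda_0$.

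**Step 2: bounded statistics with null mean zero.** For $\lambda_0<\lambda<1$ and complex $y$, put

$$F^0_\lambda(y)=\exp\Big(-\sum_jw_j^2/\lambda\Big),\qquad F_\lambda(y)=F_\lambda^0(y)\prod_j(1+w_j)e^{-w_j+w_j^2/2}.$$

For a complex number $w$, we have $|1+w|^2\le\exp(2\operatorname{Re}w+|w|^2)$. Hence $|(1+w)e^{-w+w^2/2}|\le e^{(\operatorname{Re}w)^2}$. Since $\lambda<1$, it follows for real $u$ that

$$|F_\lambda(u+i\nu\tilde G)|,\ |F^0_\lambda(u+i\nu\tilde G)|\le\exp(\tilde G'H\tilde G/\lambda). \tag{7}$$

Since $\lambda>\lambda_0$, the right side has conditional mean $\det(I-2H/\lambda)^{-1/2}\le(1-\lambda_0/\lambda)^{-1/2}$. Thus

$$T_\lambda=E_{\tilde G}F_\lambda(U+i\nu\tilde G)$$

is bounded by a constant free of $K$. It is real, by the symmetry of $\tilde G$.

Given $C$, the law of $U-\mu+i\nu\tilde G$ is invariant under multiplication by $e^{i\omega}$. The mean value property of entire functions gives $E[T_\lambda\mid C]=F_\lambda(\mu)$. Therefore

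$$E_\mu[1_{\mathcal E}T_\lambda]=0\qquad\text{for }\mu\in\textstyle\bigcup_jV_j. \tag{8}$$

**Step 3: the product is close to one.** Condition on $X=x$. All limits below are as $K\to\infty$, uniformly in $x$ and in the subspaces.

As $E\|M_jG\|\le(2K)^{1/4}$, Gaussian concentration and a union bound show that

$$\mathcal G=\{\max_j\|M_jG\|\le2K^{1/4}\}$$

has probability tending to one. On $\mathcal E$,

$$w_j(U)=(t+1/t)\,G'M_jC/\|M_jC\|^2.$$

By the Cauchy–Schwarz inequality, $\max_j|w_j(U)|=O(K^{-1/4})$ on $\mathcal E\cap\mathcal G$.

On the same event, $\|M_jx\|\le2\|M_jC\|$ for large $K$. Using $G'M_jC=G'M_jx-\|M_jG\|^2/t$, we obtain

$$|w_j(U)|\le(t+1/t)\left\{\frac{2|g_j|}{\sqrt{\rho K}}+\frac4{t\rho\sqrt K}\right\}.$$

Here $g_j=G'M_jx/\|M_jx\|$ is standard normal, and is set to zero if $M_jx=0$. So $q=\sum_jw_j(U)^2$ satisfies

$$E[q1_{\mathcal E\cap\mathcal G}\mid X=x]\le C_1, \tag{9}$$

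with $C_1$ depending only on $t$ and $\rho$.

The imaginary parts $\nu p_j'\tilde G$ have expected sum of squares below one, and maximum $O_p(\sqrt{\log K/K})$. Hence $1_{\mathcal E}\sum_j|w_j(U+i\nu\tilde G)|^3\to0$ in probability. Since $\log(1+w)-w+w^2/2=O(|w|^3)$ near zero, the ratio $F_\lambda/F^0_\lambda$ at $U+i\nu\tilde G$ tends to one in probability on $\mathcal E$.

For fixed $\lambda\in(\lambda_1,1)$, the bound in (7) has a bounded moment of order $\lambda/\lambda_1>1$. Let $T^0_\lambda=E_{\tilde G}F^0_\lambda(U+i\nu\tilde G)$. Uniform integrability gives

$$E[1_{\mathcal E}|T_\lambda-T^0_\lambda|\mid X=x]\to0. \tag{10}$$

**Step 4: extrapolation.** Let $\kappa_k$ be the eigenvalues of $H$, and $y_k$ the coordinates of $(U-C)/\nu$ in a corresponding orthonormal eigenbasis. Gaussian integration gives

$$T^0_\lambda=\prod_k(1-2\kappa_k/\lambda)^{-1/2}\exp\left(-\frac{\kappa_ky_k^2}{\lambda-2\kappa_k}\right).$$

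Use this formula to define $T^0_\lambda$ on the half-plane $\operatorname{Re}\lambda>\lambda_1$. It is analytic there and bounded by $C_2=(1-\lambda_0/\lambda_1)^{-1/2}$.

As $q=\sum_k\kappa_ky_k^2$, for real $\Lambda>1$ we have

$$e^{-q/(\Lambda-1)}\le T^0_\Lambda\le(1-1/\Lambda)^{-1/2}.$$

Fix $\zeta\in(0,a]$. By (9), we can fix $\Lambda$ so that $E[1_{\mathcal E}|T^0_\Lambda-1|\mid X=x]\le\zeta/3$ for all large $K$.

There are finitely many points $\ell_k\in(\lambda_1,1)$ and real numbers $c_k$ such that

$$\Big|f(\Lambda)-\sum_kc_kf(\ell_k)\Big|\le\zeta/3 \tag{11}$$

for every $f$ that is analytic on the half-plane and bounded by $C_2$. To see this, map the half-plane onto the unit disc by a real Möbius transformation sending a point of $(\lambda_1,1)$ to zero. By Cauchy's estimates, a Taylor polynomial at zero of fixed high degree approximates the value at the image of $\Lambda$, uniformly in $f$. By the same estimates, its coefficients are uniformly approximated by finite differences at real points near zero. Neither the $c_k$ nor the $\ell_k$ depend on $K$.

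Now define

$$\Phi(x)=E\Big[1_{\mathcal E}\sum_kc_kT_{\ell_k}\ \Big|\ X=x\Big].$$

By (8), $\Phi(X)$ has mean zero throughout the null. By (10), (11) and the choice of $\Lambda$, for all large $K$,

$$\sup_x|\Phi(x)-P(\mathcal E\mid X=x)|\le\zeta.$$

So (6) is a similar test.

Finally, $\max_j\|M_j(C-\mu)\|=O_p(K^{1/4})$, by the argument used for $\mathcal G$. As $\rho<2+\eta$, it follows that $P_\mu(\mathcal E)\to1$ uniformly over $\min_j\|M_j\mu\|^2\ge(2+\eta)K$. The power at these points is at least $1-2\zeta-o(1)$. Taking $\zeta<\delta/2$ completes the proof. ■

### A.3 Proof of Theorem 3, part 2

Given $Z$, the statistic $\sqrt n(Z'Z)^{-1}Z'(y-d\beta_0)$ is normal, with covariance tending in probability to $\Sigma=\sigma^2Q^{-1}$. By convergence in total variation, it suffices to test $\|\theta\|_0\le m$ from one observation $X\sim N(\theta,\Sigma)$. Rescale $X$ so that the largest eigenvalue of $\Sigma$ is one. The alternative $\theta^*$ is proportional to $\gamma$, with $\theta^{*\prime}\Sigma^{-1}\theta^*=h^2=(2+\eta)m$. Put

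$$q=\Sigma^{-1}\theta^*,\qquad p=(I-\Sigma)q=q-\theta^*,\qquad r_j=|\theta_j^*|+|q_j|,\qquad r=\max_jr_j.$$

The eigenvalue bounds and (5) give $\sum_jr_j^2=O(m)$ and $r\to0$.

**Step 1: a generating function.** Let $g(y)=R_0\tanh(y/R_0)$, with the constant $R_0\ge1$ chosen in Step 4. This function and each of its derivatives are bounded on $|\operatorname{Im}y|\le1$. Writing $\dot g$ for its derivative, define

$$u_j=q_jg/2,\qquad e_j=u_j^2+q_jp_j(1-2\dot g)/4+r^{1/2}r_j^2,$$

$$w_j(z;y)=1+u_j(y)(z-z^{-1})-e_j(y)(1-z^{-2}).$$

With $\xi\sim N(0,I-\Sigma)$ independent of $X$, let

$$W(z;x)=E\prod_jw_j(z;x_j+\xi_j)=\sum_lc_l(x)z^l.$$

The coordinates of $X+\xi$ are independent $N(\theta_j,1)$. Since $g$ is odd, the mean of $w_j$ has no positive power of $z$ when $\theta_j=0$. Hence, under the null,

$$Ec_l(X)=0\qquad\text{for all }l>m. \tag{12}$$

**Step 2: two bounds on the unit circle.** Let $z=e^{i\omega}$ and $s=\sin\omega$, so that $w_j=1+2is(u_j-e_je^{-i\omega})$. For the bounded analytic function $f(\xi)=\prod_jw_j(z;x_j+\xi_j)$, shifting the contour of the Gaussian integral gives

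$$Ef(\xi)=E\big[f(\xi+isp)\exp(-isq'\xi+s^2q'p/2)\big].$$

Taylor expansion gives, uniformly in real $y$ and $\omega$,

$$w_j(z;y+isp_j)=1-s^2(2e_j+q_jp_j\dot g)+2is(u_j-e_j\cos\omega)+O(s^2r_j^3),$$

where the functions on the right are evaluated at $y$. By the definition of $e_j$,

$$|w_j(z;y+isp_j)|^2=1-s^2(q_jp_j+4r^{1/2}r_j^2)+O(s^2r_j^3)\le e^{-s^2q_jp_j}$$

once $r$ is small. The product of these bounds cancels the factor $e^{s^2q'p/2}$, and so

$$|W(e^{i\omega};x)|\le1. \tag{13}$$

Next, let $S(y)=2\sum_j(u_j-e_j)(y_j)$. For real arguments, $w_j=\exp\{2is(u_j-e_j)\}+O(r_j^2\omega^2)$. The product of the $w_j$ therefore differs from $e^{isS}$ by at most $e^{O(m\omega^2)}-1$. After taking expectations, the difference is also at most two, by (13). Thus, uniformly in $x$,

$$W(e^{i\omega};x)=Ee^{iS(x+\xi)\sin\omega}+O(m\omega^2). \tag{14}$$

**Step 3: the test.** Put $b=\eta m/8$, $y_0=m+b$ and $k(t)=\sin(t)/t^2$. Let $F$ be the ramp

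$$F(y)=\min\Big\{1,\frac{(y-m)_+}{2b}\Big\}=\frac12+\frac1\pi\int_0^\infty\sin\{(y-y_0)t/b\}k(t)\,dt. \tag{15}$$

By (12), $\Phi(x)=\sum_lF(l)c_l(x)$ has null mean zero. As $W(1;x)=1$,

$$\Phi(x)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\{W(e^{it/b};x)e^{-iy_0t/b}\}k(t)\,dt.$$

Fix $R>0$. By (13), the range $t>R$ contributes at most $1/(\pi R)$, as it does in (15). On $[0,R]$, use (14), $|k(t)|\le1/t$ and $y_0|t/b-\sin(t/b)|=O(t^3/m^2)$. These allow the imaginary part to be replaced by

$$E\sin\{(S(x+\xi)-y_0)\sin(t/b)\},$$

at a cost of $o(1)$ in the integral.

Substitute $t=t(v)=b\arcsin(v/b)$. This turns $\sin(t/b)$ into $v/b$, and the upper limit into $R+o(1)$. The new kernel $k(t(v))\dot t(v)$ differs from $k(v)$ by $o(1)$ uniformly on $(0,R]$, because $k(t)-1/t$ is smooth and $\dot t(v)/t(v)-1/v=O(v/b^2)$. These errors do not depend on $S$. Comparing with (15) and letting $R$ grow,

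$$\sup_x|\Phi(x)-EF(S(x+\xi))|\to0.$$

So (6), with $\zeta\to0$, is a similar test for all large $m$.

**Step 4: power.** Let $g_1=E\dot g(G)$ and $g_2=Eg(G)^2$ for scalar standard normal $G$. Under $\theta^*$, $S(X+\xi)$ is a sum of independent terms and has variance $O(m)$. Using $q'\theta^*=h^2$ and $q'p=\|q\|^2-h^2$, its mean is

$$g_1h^2-\tfrac12g_2\|q\|^2+(g_1-\tfrac12)q'p+o(m)=\tfrac12h^2+(g_1-\tfrac12-\tfrac12g_2)\|q\|^2+o(m).$$

Both $g_1$ and $g_2$ tend to one as $R_0\to\infty$, and $\|q\|^2=O(m)$. Fix $R_0$ so that the mean eventually exceeds $(1+3\eta/8)m$. Since $F=1$ above $(1+\eta/4)m$, Chebyshev's inequality shows that the power tends to one. ■
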